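# Equational Entailment Modulo Commutativity in Languages with Binders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congruence closure finds the consequences of ground first-order equations in polynomial time. We determine the complexity of the corresponding task for nominal terms, where the hypotheses are arbitrary equations whose unknowns denote fixed elements of a nominal algebra.

Suppose that all operators are free or commutative and that one has at least two arguments. Then entailment is equivalent to String Isomorphism under polynomial-time Turing reductions. It is thus decidable in quasipolynomial time, and at least as hard as Graph Isomorphism. Over the same signatures, satisfiability of formulas built from equations, Boolean connectives and the И-quantifier is complete for NP with a String Isomorphism oracle. Entailment is polynomial when all arities are at most one, and undecidable when an operator is associative or associative-commutative.

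For free and commutative operators we also solve unification modulo a finite set of ground hypotheses. Solvability is NP-complete, and fixed-point constraints give finite complete sets of unifiers, up to renaming the atoms that do not occur in the input.

## 1 Introduction

A prover usually compares expressions under assumptions. In first-order logic the basic tool for this is congruence closure [7, 13, 19], which underlies SMT solvers and equality saturation. Languages with binders need a counterpart that understands renaming.

In the nominal approach [11, 20], renaming is an action of permutations of names, or *atoms*. Caires-Santos, Fernández and Nantes-Sobrinho [6] give a calculus for equality modulo α-conversion and commutativity (C), in which the assumptions are *primitive fixed-point constraints* $\pi\cdot X\approx X$. Their rule for unknowns tests membership in the group generated by the assumptions.

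That calculus cannot assume $f(X,Y)\approx Z$, or even that a permutation fixes $f(X,Y)$. Such assumptions change the problem. An equation between elements of a nominal set remains true after any permutation, so one hypothesis with $n$ atoms has up to $n!$ variants on those atoms alone. Congruence then produces new symmetries, which make further atoms fresh and enable further congruences.

**Contributions.** We give a sound and complete calculus for arbitrary equational hypotheses over free and commutative symbols, and determine its complexity. Unknowns in hypotheses are parameters, as in congruence closure, and are not instantiated. In the following summary, SI is String Isomorphism.

| Problem | First-order terms | Nominal terms (this paper) |
|---|---|---|
| Entailment, all arities ≤ 1 | in P | in P |
| Entailment, free and C symbols, some arity ≥ 2 | in P | polynomial-time Turing equivalent to SI |
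| Satisfiability, same signatures | NP-complete | $\mathrm{NP}^{\mathrm{SI}}$-complete |
| Entailment, free and AC symbols, at least one AC | decidable [18] | undecidable |

The second row is the main result (Theorem 4). For the upper bound, we show that one extra atom and polynomially many coset intersections account for all the infinitely many instances of the congruence rule. Babai's theorem [3] then gives a quasipolynomial algorithm. For the lower bound, it is enough to add one non-primitive fixed-point constraint to a context of [6].

The third row (Theorem 5) limits what a SAT-based solver can do. A polynomial translation to SAT, like Ackermann's for first-order terms [1], exists exactly when SI is in coNP.

We also extend finitary unification with fixed-point constraints from C to C together with any finite set of ground hypotheses, up to renaming of atoms outside the input (Theorem 6).

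The proofs are in the Appendix.

## 2 Preliminaries

We use standard facts about nominal sets from [20], and the algebras of [6].

**Nominal Syntax.** Let $\mathbb A$ be a countably infinite set of atoms. Each symbol of a signature $\Sigma$ is either free, or binary and declared C, A (associative) or AC. We call $\Sigma$ *non-associative* if all its symbols are free or C. Terms are

$$t::=a\mid\pi\cdot X\mid f(t_1,\dots,t_k)\mid[a]t,$$

where $X$ is an unknown and $\pi$ is a finite permutation of atoms, written in cycle notation. The term $\pi\cdot t$ is obtained by applying $\pi$ to all atoms of $t$ and replacing each suspension $\rho\cdot X$ by $(\pi\rho)\cdot X$. A term without unknowns is *ground*. An equation $\pi\cdot t\approx t$ is a *fixed-point constraint*, and is *primitive* if $t$ is an unknown.

**Groups and Permutations.** For $B\subseteq\mathbb A$, the finite permutations that move only atoms of $B$ form the group $\mathrm{Perm}(B)$. Those that fix $B$ pointwise form $\mathrm{Fix}(B)$. Products act from right to left. Finite groups are given by generators.

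*String Isomorphism* (SI) asks whether an element of a given group of permutations of positions carries one given string to another. *Coset Intersection* (CI) asks, given $G,H,\rho$, whether $G\cap\rho H\ne\emptyset$. We use three results.

- **(G1)** Membership, orbits with transversals, and point stabilisers are computable in polynomial time [15]. In particular SI and CI are in NP.
- **(G2)** SI, CI, and the computation of a representative and generators for the intersection of two cosets are polynomial-time Turing equivalent. Graph Isomorphism reduces to them [15, §4].
- **(G3)** On $n$ points, these problems are solvable in time $\exp((\log n)^{O(1)})$ times a polynomial in the input size [3].

**Nominal Sets.** A nominal set is a $\mathrm{Perm}(\mathbb A)$-set in which each element $x$ is *supported* by a finite set $B$, meaning that $\mathrm{Fix}(B)$ fixes $x$. The least such set is $\mathrm{supp}(x)$. We write $a\# x$, and call $a$ *fresh* for $x$, if $a\notin\mathrm{supp}(x)$.

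An *algebra* is a nominal set with the following equivariant operations:

- an injective map $\mathrm{atom}$ from $\mathbb A$;
- a map $\mathrm{abs}(a,x)$ such that $a\#\mathrm{abs}(a,x)$;
- an operation for each symbol, satisfying its declared axioms.

A valuation $\varsigma$ of the unknowns gives each term a value $[\![t]\!]$, with $[\![\pi\cdot X]\!]=\pi\cdot\varsigma(X)$ and $[\![[a]t]\!]=\mathrm{abs}(a,[\![t]\!])$.

**The И-quantifier.** Formulas are

$$\varphi::=s\approx t\mid\neg\varphi\mid\varphi\wedge\varphi\mid\text{И}c.\varphi.$$

Let $\varphi^\rho$ be the result of renaming atoms by $\rho$ throughout $\varphi$, so that $\pi\cdot X$ becomes $(\rho\pi\rho^{-1})\cdot X$. The formula $\text{И}c.\varphi$ holds if $\varphi^{(c\ d)}$ holds for all but finitely many $d$. Freshness $a\#t$ is expressed by $\text{И}c.\,(a\ c)\cdot t\approx t$, with $c$ new.

A formula is *satisfiable* if it holds under some valuation in some algebra, and *valid* if its negation is unsatisfiable. We rename quantified atoms so that they are pairwise distinct and occur only in their own scopes.

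## 3 Supports and Fixed-Point Groups in Nominal Sets

The value of an unknown may involve atoms that a formula never mentions. We first remove these. Let $\vec c$ be the quantified atoms of $\varphi$, and let $\varphi^0$ be $\varphi$ with its quantifiers erased. Let $B$ be a finite non-empty set containing all atoms of $\varphi$. Call a valuation *small* if $B\setminus\vec c$ supports all its values.

**Lemma 1 (Small supports).** *The formulas $\varphi$ and $\varphi^0$ agree under small valuations. If $\varphi$ is satisfiable, it holds under a small valuation in some algebra.*

Fix one further atom $e\notin B$, and put $\Omega=B\cup\{e\}$. For $P\subseteq\mathrm{Perm}(\Omega)$, let $\langle P\rangle_B$ be the group generated by $P$ and $\mathrm{Fix}(B)$.

**Lemma 2 (Fixed-point groups).** *Let $O$ be the orbit of $e$ under $\langle P\rangle$, let $S=\Omega\setminus O$, and let $K\le\mathrm{Perm}(S)$ be generated by the restrictions to $S$ of the elements of $P$. Then*

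$$\langle P\rangle_B=\mathrm{Fix}(S)\,K,\qquad\langle P\rangle_B\cap\mathrm{Perm}(\Omega)=\mathrm{Perm}(O)\,K.$$

*Moreover $S\subseteq B$, and $S$ is the union of the finite orbits of $\langle P\rangle_B$.*

This is the separation into freshness and symmetry that [6] obtains by normalising contexts. We will often use a special case:

$$\text{for }S\subseteq B,\qquad\langle\{(b\ e):b\in B\setminus S\}\rangle_B=\mathrm{Fix}(S).\tag{1}$$

*Example 1.* Take $B=\{a,b,d,d'\}$ and $P=\{(a\ e),\ (a\ b)(d\ d')\}$. Then $S=\{d,d'\}$ and $K=\langle(d\ d')\rangle$. Both $a$ and $b$ are fresh for any element fixed by $\langle P\rangle_B$.

## 4 A Proof System

**Definition 1 (Judgement).** A *judgement* $\text{И}\vec c.(\Gamma\vdash s\approx t)$, with $\Gamma$ any finite set of equations, is the formula $\text{И}\vec c.(\bigwedge\Gamma\to s\approx t)$. *Entailment* is the problem of deciding whether a judgement is valid.

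**Expressivity.** The judgements of [6] are those in which $\Gamma$ contains only primitive fixed-point constraints. Definition 1 also covers freshness assumptions on compound terms, local definitions, and equations between abstractions.

By Lemma 1, a judgement is valid exactly when every small valuation satisfying $\Gamma$ satisfies $s\approx t$.

### 4.1 Derivation rules

Until Section 5.2, the signature is non-associative. Let $T$ be a finite set of terms over $B$ that contains the atoms of $B$ and both sides of all equations under consideration, and is closed under subterms. We count $X$ as a subterm of $\pi\cdot X$.

Applications and abstractions are called *compound*. We read $[a]u$ as an application $\mathrm{abs}(a,u)$. Put $K_f=\{\mathrm{id},(1\ 2)\}$ if $f$ is commutative, and $K_f=\{\mathrm{id}\}$ otherwise. Define the *possibly free atoms* of a term by

$$\begin{aligned}
\mathrm{fa}(a)&=\{a\},&\mathrm{fa}(\pi\cdot X)&=\pi(B\setminus\vec c),\\
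\mathrm{fa}(f(\vec u))&=\textstyle\bigcup_i\mathrm{fa}(u_i),&\mathrm{fa}([a]u)&=\mathrm{fa}(u)\setminus\{a\},
\end{aligned}$$

where $f\in\Sigma$.

The rules derive *links* $u\xrightarrow{\pi}v$, with $u,v\in T$ and $\pi\in\mathrm{Perm}(\mathbb A)$. A link asserts that $\pi\cdot u$ equals $v$. The axioms are

$$\begin{array}{ll}
(\mathrm{hyp})\ \ u\xrightarrow{\mathrm{id}}v\ \text{ if }u\approx v\in\Gamma\qquad&(\mathrm{fix})\ \ u\xrightarrow{\pi}u\ \text{ if }\pi\in\mathrm{Fix}(\mathrm{fa}(u))\\[1mm]
(\mathrm{atom})\ \ a\xrightarrow{(a\ b)}b&(\mathrm{var})\ \ X\xrightarrow{\pi}\pi\cdot X
\end{array}$$

and the inference rules, with $\kappa\in K_f$, are

$$\frac{u\xrightarrow{\pi}v}{v\xrightarrow{\pi^{-1}}u}\,(\mathrm{inv})\qquad
\frac{u\xrightarrow{\pi}v\quad v\xrightarrow{\rho}w}{u\xrightarrow{\rho\pi}w}\,(\mathrm{comp})\qquad
\frac{u_i\xrightarrow{\pi}v_{\kappa(i)}\ \text{ for all }i}{f(\vec u)\xrightarrow{\pi}f(\vec v)}\,(\mathrm{cong}).$$

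There is no separate rule for α-conversion, since (fix) and (cong) provide it. A *clash* is a link $a\xrightarrow{\pi}a$ with $\pi(a)\ne a$.

*Example 2.* Let $+$ be commutative. Assume $(a\ b)\cdot X\approx Y$ and, under $\text{И}c$, that $(a\ c)$ fixes $X+Y$. The first assumption gives links labelled $(a\ b)$ from $X$ to $Y$ and from $Y$ to $X$. By (cong), $(a\ b)$ fixes $X+Y$, and hence so does $(a\ b)(a\ c)(a\ b)=(b\ c)$. Thus $b\#X+Y$, although $b$ need not be fresh for either argument.

### 4.2 Soundness and Completeness

**Theorem 1.** *For a non-associative signature, the following hold.*

1. *(Soundness) If $u\xrightarrow{\pi}v$ is derivable, then $\pi\cdot[\![u]\!]=[\![v]\!]$ under every small valuation satisfying $\Gamma$.*
2. *(Completeness) If no clash is derivable, there are an algebra with at most $|T|+1$ orbits and a small valuation such that, for $u,v\in T$, we have $\pi\cdot[\![u]\!]=[\![v]\!]$ exactly when $u\xrightarrow{\pi}v$ is derivable.*

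*Consequently, a judgement is valid if and only if a clash or the link $s\xrightarrow{\mathrm{id}}t$ is derivable.*

## 5 Deciding Entailment

### 5.1 Close: a rule-based algorithm for entailment

The algorithm stores a finite set $L$ of links with labels in $\mathrm{Perm}(\Omega)$. Add to $L$ all links $w\xrightarrow{\pi}w$ with $\pi\in\mathrm{Fix}(B)$, and close under (inv) and (comp). We write $L(u,v)$ for the resulting set of labels from $u$ to $v$.

**Lemma 3 (Representation).** *Each $L(u,u)$ has the form $\langle P_u\rangle_B$. Each $L(u,v)$ is empty or equals $\lambda L(u,u)$ for some $\lambda\in\mathrm{Perm}(\Omega)$. These descriptions are computable from $L$ in polynomial time.*

**Algorithm Close.**

1. Put in $L$ all instances of (hyp), (atom) and (var), and the links $u\xrightarrow{(b\ e)}u$ for $b\in B\setminus\mathrm{fa}(u)$.
2. Look for compound terms $u=f(\vec u)$ and $v=f(\vec v)$ in $T$, possibly equal, and $\kappa\in K_f$, such that
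$$D=\mathrm{Perm}(\Omega)\cap\bigcap_iL(u_i,v_{\kappa(i)})\ \not\subseteq\ L(u,v).$$
3. If there are none, stop. Otherwise add one link $u\xrightarrow{\gamma}v$ with $\gamma\in D\setminus L(u,v)$, and return to step 2.

**Theorem 2 (Termination).** *Close performs at most $|T|(1+\log_2(|\Omega|!))$ additions. It runs in polynomial time, given an oracle that intersects cosets in $\mathrm{Perm}(\Omega)$.*

**Theorem 3 (Correctness).** *On termination, $L(u,v)$ is the set of all $\pi\in\mathrm{Perm}(\mathbb A)$ for which $u\xrightarrow{\pi}v$ is derivable.*

### 5.2 Complexity

Coset intersection cannot be avoided. Let $f$ be a free or commutative symbol of arity at least two, and write $F(s,t)=f(s,t,s,\dots,s)$. Let $B_0=\{a_1,\dots,a_n\}$ with $n\ge1$. Let $G=\langle P\rangle$ and $H=\langle R\rangle$ be subgroups of $\mathrm{Perm}(B_0)$, and let $\rho\in\mathrm{Perm}(B_0)$. Put $\zeta=(a_1\ \cdots\ a_n\ c)$ and

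$$\Gamma_{G,H}=\{g\cdot X\approx X:g\in P\}\cup\{h\cdot Y\approx Y:h\in R\}\cup\{\zeta\cdot F(X,Y)\approx F(X,Y)\}.$$

**Lemma 4 (One compound constraint).** *The judgement*

$$\text{И}c.\big(\Gamma_{G,H}\vdash F(X,\rho\cdot Y)\approx F(X,Y)\big)$$

*is valid if and only if $G\cap\rho H\ne\emptyset$. Finitely many invalid judgements of this form, over the same $B_0$ and with disjoint unknowns, have a common countermodel.*

**Theorem 4 (Classification).** *Let $\Sigma$ be a signature of free, C, A and AC symbols.*

1. *If all arities are at most one, entailment is in P.*
2. *If $\Sigma$ is non-associative and some arity is at least two, entailment is in NP and is polynomial-time Turing equivalent to SI. A judgement of size $N$ with $n$ atoms can be decided in time $N^{O(1)}\exp((\log n)^{O(1)})$.*
3. *If $\Sigma$ contains an A or AC symbol, entailment is undecidable.*

*The upper bounds also hold when $\Sigma$ is part of the input.*

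With Boolean connectives we obtain completeness under many-one reductions.

**Theorem 5 (Satisfiability).** *If $\Sigma$ is non-associative and some arity is at least two, satisfiability of formulas is $\mathrm{NP}^{\mathrm{SI}}$-complete under polynomial-time many-one reductions.*

**Corollary 1.** *For these signatures, satisfiability has a polynomial-time many-one reduction to SAT if and only if $\mathrm{SI}\in\mathrm{coNP}$. Such a reduction would place Graph Non-Isomorphism in NP.*

*Remark 1.* The algebras of [6] do not require that $\mathrm{abs}(a,x)=\mathrm{abs}(a,y)$ imply $x=y$, as it does for Gabbay–Pitts abstraction. Theorems 4(2) and 5 remain true if this requirement is added (Appendix E).

## 6 Nominal C-Unification Modulo Hypotheses

Let $\Sigma$ be non-associative and let $\Gamma$ be a finite set of ground equations. A *problem* $Pr$ is a finite set of equations. A *context* is a finite set of constraints $\pi\cdot X\approx X$ and $a\#X$. The second kind abbreviates a И-quantified primitive fixed-point constraint.

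**Definition 2 (Solution).** A *solution* of $Pr$ is a pair $(\Upsilon,\sigma)$ of a context and a substitution such that $\Gamma\cup\Upsilon$ entails every equation of $Pr\,\sigma$.

**Definition 3 (Instantiation).** A pair $(\Psi,\tau)$ is an *instance* of $(\Upsilon,\sigma)$ if, for some $\delta$, the set $\Gamma\cup\Psi$ entails $\Upsilon\delta$ and entails $X\sigma\delta\approx X\tau$ for every unknown $X$ of $Pr$.

*Example 3.* Under the hypothesis $g(a)\approx k$, with $k$ a constant, the problem $g(X)\approx k$ is solved by $X\mapsto b$ for every atom $b$.

We therefore count solutions up to renaming of atoms outside the input. Write $\rho\cdot\tau$ for the substitution sending each unknown $X$ of $Pr$ to $\rho\cdot(X\tau)$.

**Theorem 6 (Unification).** *Given a non-associative signature, finite ground hypotheses $\Gamma$ and a problem $Pr$, the following hold.*

1. *One can compute a finite set $\mathcal S$ of solutions with the following property. For every solution $(\Psi,\tau)$ there is a permutation $\rho$, fixing the atoms of $\Gamma$ and $Pr$, such that $(\Psi,\rho\cdot\tau)$ is an instance of a member of $\mathcal S$.*
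2. *Solvability is NP-complete, with $\Sigma$, $\Gamma$ and $Pr$ as input.*

## 7 Related Work

Fixed-point constraints were proposed for nominal unification in [2]. The closest logical system to ours is [6], from which we take the semantics and the use of generated groups. Nominal algebra [10] allows axioms whose unknowns can be instantiated. It contains first-order equational logic, and so is undecidable in general.

The closest algorithmic work is on slotted e-graphs, introduced by Schneider et al. [23] and extended by Wu and Sullivan [24]. They perform congruence closure modulo renaming, and keep a set of slots and a symmetry group for each class. Our representation is of the same kind, and goes back to the description of orbits by supports and local symmetries [5]. We know of no earlier subexponential bound for this closure problem, or of a matching hardness result.

Murawski, Ramsay and Tzevelekos [17] use generators and bounds on subgroup chains to test equivalence of register automata. Lemma 3 and our termination argument follow that idea. Fujinami [9] extends it to strong nominal automata, in polynomial time for fixed alphabet dimension. There the orbits of products are enumerated, at factorial cost. Close uses coset intersection to examine only those orbits of argument tuples that occur in the input.

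Graph Isomorphism was already known to arise in term equality with commuting binders [4]. Lemma 4 needs neither commuting binders nor any axiom on $f$. Group membership is used to discard redundant fixed-point equations in [22]. Building models from partial algebras is due to Evans [8], and the first-order counterpart of Theorem 6(2) is due to Kozen [14].

Ghosh and Lopez [12] prove that equivariant ideal membership is undecidable when monomials can represent paths. The AC case of Theorem 4 uses the same idea and should be regarded as a variant of their result. We include a direct proof for our setting.

## 8 Conclusion

Primitive fixed-point assumptions lead to membership tests in permutation groups. Arbitrary equational assumptions lead to coset intersection. For non-associative signatures with a symbol of arity at least two, this accounts for the whole cost of entailment: it is polynomial if and only if String Isomorphism is.

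We leave two questions open. One is whether entailment reduces to SI by a many-one reduction. The other is the decidability of rigid unification, where the substitution also instantiates the hypotheses.

## A Proofs of Section 3

**Proof of Lemma 1.** By induction, a formula $\psi$ holds under $\varsigma$ exactly when $\psi^\rho$ holds under $\rho\cdot\varsigma$. If $c$ and $d$ are fresh for the values of the unknowns of $\psi$, then $(c\ d)$ fixes those values, so $\psi$ and $\psi^{(c\ d)}$ agree. Hence $\text{И}c.\psi$ and $\psi$ agree whenever $c$ is fresh for those values. This gives the first assertion.

Now let $\varsigma$ satisfy $\varphi$. Swap $\vec c$ with new atoms that are fresh for the values of its unknowns. This changes $\varphi$ only by renaming quantified atoms, so we may assume that $\vec c$ is fresh for those values. Then $\varphi^0$ holds.

Let $Z$ be the finite set of atoms outside $B$ in the supports of those values. Choose a bijection $\beta:\mathbb A\to\mathbb A\setminus Z$ that is the identity on $B$. Let $\pi^\beta$ be $\beta\pi\beta^{-1}$, extended by the identity on $Z$. On the same carrier, with the same operations for $\Sigma$, define

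$$\pi*x=\pi^\beta\cdot x,\qquad\mathrm{atom}'(a)=\mathrm{atom}(\beta a),\qquad\mathrm{abs}'(a,x)=\mathrm{abs}(\beta a,x).$$

All operations are equivariant for $*$. Each $x$ is supported for $*$ by the preimage $\beta^{-1}(\mathrm{supp}\,x)$. In particular $a$ is fresh for $\mathrm{abs}'(a,x)$, so we have an algebra.

Since $\pi^\beta=\pi$ for $\pi\in\mathrm{Perm}(B)$, the terms of $\varphi^0$ keep their values. The values of its unknowns are now supported by $B\setminus\vec c$. Send all other unknowns to $[\![[a]a]\!]$, whose support is empty. ∎

**Proof of Lemma 2.** The group $\langle P\rangle_B$ contains $(e\ z)$ for every $z\notin\Omega$. Conjugating by $\langle P\rangle$, it contains $(d\ z)$ for all $d\in O$ and $z\notin\Omega$. These swappings generate $\mathrm{Perm}(\mathbb A\setminus S)=\mathrm{Fix}(S)$.

Each element of $P$ preserves $S$, so it is the product of its restriction to $S$ and an element of $\mathrm{Fix}(S)$. Also $S\subseteq B$, because $e\in O$, and hence $\mathrm{Fix}(B)\subseteq\mathrm{Fix}(S)$. As $K$ commutes with $\mathrm{Fix}(S)$, the first equality follows. It implies the other assertions. ∎

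## B Proofs of Section 4

**Proof of Theorem 1.**

*Soundness.* Under a small valuation, $\mathrm{fa}(u)$ supports $[\![u]\!]$, by induction on $u$. This justifies (fix). The other rules follow from $\Gamma$, equivariance and commutativity. In (cong) for abstractions, the premise $a\xrightarrow{\pi}b$ gives $\pi(a)=b$ because $\mathrm{atom}$ is injective. For the same reason, no small valuation satisfies $\Gamma$ if a clash is derivable.

*Completeness.* On $\mathrm{Perm}(\mathbb A)\times T$, put

$$(\pi,u)\sim(\rho,v)\quad\text{if}\quad u\xrightarrow{\rho^{-1}\pi}v\text{ is derivable}.$$

By (fix), (inv) and (comp), this is an equivalence relation. It is invariant under left multiplication. Let $Q$ be the quotient, with classes $[\pi,u]$ and action $\gamma\cdot[\pi,u]=[\gamma\pi,u]$. By (fix), the set $\pi(\mathrm{fa}(u))$ supports $[\pi,u]$. Thus $Q$ is a nominal set with at most $|T|$ orbits, and its supports have size at most $|B|$.

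For $a,b\in B$, the link $a\xrightarrow{\pi}b$ is derivable exactly when $\pi(a)=b$. Indeed, by (atom) it is interderivable with $a\xrightarrow{(a\ b)\pi}a$, which is an instance of (fix) if $\pi(a)=b$ and a clash otherwise. Hence $\mathrm{atom}(\pi(a))=[\pi,a]$ defines an injective equivariant map.

Define partial operations on $Q$ by

$$f\big([\pi,u_{\kappa(1)}],\dots,[\pi,u_{\kappa(k)}]\big)=[\pi,f(\vec u)],\qquad\mathrm{abs}\big(\pi(a),[\pi,u]\big)=[\pi,[a]u],$$

for $f(\vec u),[a]u\in T$ and $\kappa\in K_f$. Suppose that two clauses, one for $(\pi,f(\vec u))$ and one for $(\rho,f(\vec v))$, have the same arguments. Then the premises of (cong) are derivable with label $\rho^{-1}\pi$, so the results are equal. The same holds for abstraction. The operations are therefore well defined.

They are equivariant, with equivariant domains, and commutative where required. Also $\pi(a)\#[\pi,[a]u]$, since $a\notin\mathrm{fa}([a]u)$. We call this partial algebra $Q$ the *core*.

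Add an element $\bot$ with empty support, and use it for all undefined results. This gives an algebra. Send $X\in T$ to $[\mathrm{id},X]$ and all other unknowns to $\bot$. This valuation is small. By induction, using (var) for suspensions, $[\![u]\!]=[\mathrm{id},u]$ for all $u\in T$. Item 2 follows from the definition of $\sim$. By (hyp) the valuation satisfies $\Gamma$, which gives the last assertion. ∎

## C Proofs of Section 5

### C.1 The algorithm

**Proof of Lemma 3.** Regard $L$ as a graph on $T$, where traversing a link backwards inverts its label. The set $L(u,v)$ is non-empty exactly when $u$ and $v$ are connected. Choose a spanning tree of the component of $u$, and let $\lambda_v\in\mathrm{Perm}(\Omega)$ label the tree path from $u$ to $v$. Then $L(u,v)=\lambda_vL(u,u)$.

Insert $\lambda_v\lambda_v^{-1}$ at each vertex $v$ of a closed walk. This shows that $L(u,u)$ is generated by

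- the elements $\lambda_w^{-1}\pi\lambda_v$, for links $v\xrightarrow{\pi}w$ of $L$ in the component; and
- the groups $\lambda_v^{-1}\mathrm{Fix}(B)\lambda_v=\mathrm{Fix}(\Omega\setminus\{d_v\})$, where $d_v=\lambda_v^{-1}(e)$.

For $d_v=e$, and in particular for $v=u$, the latter group is $\mathrm{Fix}(B)$. Otherwise it is the conjugate of $\mathrm{Fix}(B)$ by $(d_v\ e)$. This swapping belongs to $L(u,u)$, because $(d_v\ e)=(d_v\ z)(e\ z)(d_v\ z)$ for $z\notin\Omega$. We can thus take $P_u$ to consist of the elements in the first item and the swappings $(d_v\ e)$. ∎

**Proof of Theorem 2.** Fewer than $|T|$ additions join two components. Any other addition has $\gamma\notin L(u,v)=\lambda L(u,u)$. It adds the new element $\lambda^{-1}\gamma$ to the group $L(u,u)\cap\mathrm{Perm}(\Omega)$, and so at least doubles its order. For each $u$ this happens at most $\log_2(|\Omega|!)$ times.

By Lemmas 2 and 3, each $L(u,v)\cap\mathrm{Perm}(\Omega)$ is empty or a coset with known generators. Successive oracle calls therefore show that $D$ is empty, or present it as $\delta\langle g_1,\dots,g_m\rangle$.

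If $\delta$ and all $\delta g_j$ lie in $L(u,v)$, then all $g_j$ lie in $L(u,u)$, and $D\subseteq L(u,v)$. Otherwise one of these elements serves as $\gamma$. These tests take polynomial time by (G1). ∎

**Proof of Theorem 3.** Every link put in $L$ is derivable. So are the loops labelled by $\mathrm{Fix}(B)$, since $\mathrm{fa}(u)\subseteq B$. Hence all labels in $L(u,v)$ are derivable.

Conversely, we check that the final sets $L(u,v)$ are closed under the rules. For (fix) this follows from step 1 and (1). The only other rule needing an argument is (cong), whose label may move atoms outside $\Omega$.

Let $S_w$ be the union of the finite orbits of $L(w,w)$. By Lemmas 2 and 3,

$$S_w\subseteq B\qquad\text{and}\qquad\mathrm{Fix}(S_w)\subseteq L(w,w).$$

If $\pi\in L(w,w')$, then $L(w',w')=\pi L(w,w)\pi^{-1}$, and so $\pi(S_w)=S_{w'}$.

Let $u=f(\vec u)$ and $v=f(\vec v)$, and suppose that $\pi\in L(u_i,v_{\kappa(i)})$ for all $i$. Put $S=\bigcup_iS_{u_i}$. Then $\mathrm{Fix}(S)\subseteq L(u_i,u_i)$ for all $i$.

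For $b\in B\setminus S$, the swapping $(b\ e)$ lies in the set $D$ for the triple $(u,u,\mathrm{id})$. Since the algorithm has stopped, it lies in $L(u,u)$. By (1), we get $\mathrm{Fix}(S)\subseteq L(u,u)$.

Both $S$ and $\pi(S)$ are subsets of $B$, so some $\gamma\in\mathrm{Perm}(B)$ agrees with $\pi$ on $S$. Then $\gamma\in\pi\,\mathrm{Fix}(S)$, and hence $\gamma$ lies in the set $D$ for $(u,v,\kappa)$. Since the algorithm has stopped, $\gamma\in L(u,v)$. Therefore $\pi\in\gamma\,\mathrm{Fix}(S)\subseteq L(u,v)$. ∎

### C.2 Non-associative signatures

**Proof of Lemma 4.** Let $\gamma\in G\cap\rho H$. Take a small valuation satisfying $\Gamma_{G,H}$, with values $x,y$ for $X,Y$, and put $z=F(x,y)$. The cycle $\zeta$ fixes $z$, so it preserves $\mathrm{supp}(z)$. This support omits $c$, and therefore omits all of $B_0$. Since $G$ fixes $x$ and $H$ fixes $y$,

$$z=\gamma\cdot z=F(\gamma\cdot x,\gamma\cdot y)=F(x,\rho\cdot y).$$

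Now suppose that $G\cap\rho H=\emptyset$. Put $\hat G=\mathrm{Fix}(B_0)G$ and $\hat H=\mathrm{Fix}(B_0)H$. Take as carrier the disjoint union

$$\mathrm{Perm}(\mathbb A)/\hat G\ \sqcup\ \mathrm{Perm}(\mathbb A)/\hat H\ \sqcup\ \mathcal P_{\mathrm{fin}}(\mathbb A).$$

The identity cosets $x_0$ and $y_0$ in the first two summands have support $B_0$. Let $\mathrm{atom}(a)=\{a\}$, and define

$$f(x,y,\dots)=\begin{cases}\emptyset&\text{if }\{x,y\}=\{\pi\cdot x_0,\pi\cdot y_0\}\text{ for some }\pi,\\ \mathrm{supp}(x)\cup\mathrm{supp}(y)&\text{otherwise.}\end{cases}$$

This map is equivariant and symmetric in its first two arguments. Let $\mathrm{abs}$ and all other operations be constantly $\emptyset$.

The valuation $X\mapsto x_0$, $Y\mapsto y_0$ satisfies $\Gamma_{G,H}$. If $F(x_0,\rho\cdot y_0)=\emptyset$, then some $\pi$ lies in $\hat G\cap\rho\hat H$. Its restriction to $B_0$ lies in $G\cap\rho H$, a contradiction. So the conclusion fails.

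For several instances, use two coset summands for each. Let the first clause for $f$ apply to the orbit of each instance's distinguished pair. ∎

**Proof of Theorem 4(1) and (2).** By Theorems 1 and 3, it suffices to run Close and test whether $\mathrm{id}\in L(s,t)$ or whether, for some $a\in B$, an element of $P_a$ moves $a$. Theorem 2, (G2) and (G3) give the reduction to SI and the time bound. Lemma 4 and (G2) give the converse reduction.

For membership in NP, guess the polynomially many added links. Check the premises of (cong) for each by membership tests, and then perform the final test.

For item 1, stop as soon as the current $L$ yields a clash. Until then, $L(a,b)=\{\pi:\pi(a)=b\}$. The only intersections of two cosets come from abstractions. They ask for the elements of a coset that send $a$ to $b$, which (G1) computes in polynomial time. ∎

**Proof of Theorem 5.**

*Upper bound.* Guess truth values for the equations of $\varphi^0$ that make $\varphi^0$ true. Let $\Gamma$ consist of those guessed true, and let $T$ include the terms of all of them. Run Close. Accept if there is no clash and no equation $s\approx t$ guessed false has $\mathrm{id}\in L(s,t)$. Lemma 1 and Theorems 1–3 show that this is a correct $\mathrm{NP}^{\mathrm{SI}}$ procedure.

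*Lower bound.* By (G2), we may start from a nondeterministic polynomial-time machine with a CI oracle. For a given input, build a polynomial-size Boolean circuit that does two things:

- It checks that its input bits encode an accepting run with guessed oracle answers, together with a witness for each positive answer.
- It outputs the queries that received negative answers.

The machine accepts exactly when, for some bits, the check succeeds and all output queries are negative instances.

We may arrange that the number of queries, their set $B_0$ of $n\ge2$ points, and their numbers of generators do not depend on the bits. To do so, pad with fixed points, identity generators, and the negative instance $G=H=\{\mathrm{id}\}$, $\rho=(a_1\ a_2)$.

Let $\tau_1,\dots,\tau_l$ be $n$ consecutive copies of a list of all swappings of $B_0$. Every permutation of $B_0$ can be written, in polynomial time, as $\tau_l^{p_l}\cdots\tau_1^{p_1}$ with bits $p_i$. Let the circuit output permutations in this form.

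Represent each wire $p$ by an equation $U_p\approx V_p$ between new unknowns, and each gate by a Boolean constraint. To apply an output permutation to an unknown $X_0$, use new unknowns $X_1,\dots,X_l$ and the constraints

$$(p_i\to X_i\approx\tau_i\cdot X_{i-1})\ \wedge\ (\neg p_i\to X_i\approx X_{i-1}).$$

Then $X_l$ denotes the permuted value. In this way assert, for each query and with separate unknowns, the hypotheses of Lemma 4 and the negation of its conclusion. Assert also that the circuit's check succeeds, and prefix the conjunction by $\text{И}c$.

A small satisfying valuation determines bits that pass the check. By Lemma 4, all their queries are negative. Conversely, given such bits, take the common countermodel of Lemma 4. Give the auxiliary unknowns the required permuted values, and realise the wires with $\emptyset$ and $\{a_1\}$. This satisfies the formula. ∎

**Proof of Corollary 1.** By Theorem 5, the reduction exists exactly when $\mathrm{NP}^{\mathrm{SI}}=\mathrm{NP}$. This equality places the complements of SI and of Graph Isomorphism in NP. Conversely, if SI is in $\mathrm{NP}\cap\mathrm{coNP}$, all oracle answers can be guessed and certified. ∎

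### C.3 Associative signatures

**Proof of Theorem 4(3).** For an A symbol, use unknowns as generators of a finitely presented semigroup, and its relations as hypotheses. Any semigroup $M$ extends to an algebra on $M\sqcup\mathbb A\sqcup\{0\}$: permutations act trivially on $M$, and all new products and all other operations, except $\mathrm{atom}$, give $0$. So entailment contains the word problem for semigroups, which is undecidable [21].

For an AC symbol $+$, we reduce from halting of a deterministic two-counter machine started in state $0$ with empty counters [16]. Let $h$ be its halting state, which has no instruction.

*Tokens and rules.* Consider the nominal set of the following tokens:

- $\mathsf{Idle}$, and $\mathsf{St}_i$ for each state $i$;
- $\mathsf{First}(p)$, $\mathsf{Last}(p)$, $\mathsf C_1(p)$ and $\mathsf C_2(p)$, for atoms $p$;
- $\mathsf E(p,q)$ and $\mathsf{Scan}(p,q)$, for distinct atoms $p,q$.

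Impose these equations on finite multisets of tokens, for all distinct $p,q,d$:

$$\begin{aligned}
\mathsf{Idle}+\mathsf{First}(p)&=\mathsf{Scan}(d,p)+\mathsf{First}(p),\\
\mathsf{Scan}(d,p)+\mathsf E(p,q)&=\mathsf{Scan}(d,q)+\mathsf E(p,q),\\
\mathsf{Scan}(d,p)+\mathsf{Last}(p)&=\mathsf{Idle}+\mathsf E(p,d)+\mathsf{Last}(d),\\
\mathsf{Idle}+\mathsf{First}(p)&=\mathsf{St}_0+\mathsf C_1(p)+\mathsf C_2(p)+\mathsf{First}(p).
\end{aligned}$$

The first three extend a path, after checking that the new atom differs from all atoms on it. For a transition from $i$ to $k$ that increments counter $j$, decrements it, or finds it zero, add respectively

$$\begin{aligned}
\mathsf{St}_i+\mathsf C_j(p)+\mathsf E(p,q)&=\mathsf{St}_k+\mathsf C_j(q)+\mathsf E(p,q),\\
\mathsf{St}_i+\mathsf C_j(q)+\mathsf E(p,q)&=\mathsf{St}_k+\mathsf C_j(p)+\mathsf E(p,q),\\
\mathsf{St}_i+\mathsf C_j(p)+\mathsf{First}(p)&=\mathsf{St}_k+\mathsf C_j(p)+\mathsf{First}(p).
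\end{aligned}$$

Finally add $\mathsf{St}_h+\xi=\mathsf{St}_h$ for every token $\xi$. We claim that the generated congruence contains

$$\mathsf{Idle}+\mathsf{First}(a)+\mathsf{Last}(a)=\mathsf{St}_h\tag{2}$$

exactly when the machine halts. If it halts, build a long enough path, simulate the run, and erase the remaining tokens.

Suppose that it does not halt. Let $W$ consist of the multisets

$$\mathsf{First}(p_0)+\mathsf E(p_0,p_1)+\dots+\mathsf E(p_{r-1},p_r)+\mathsf{Last}(p_r)+\mu,$$

where $r\ge0$, the $p_i$ are distinct, and $\mu$ is one of the following:

- $\mathsf{Idle}$;
- $\mathsf{Scan}(d,p_i)$ with $d\notin\{p_0,\dots,p_i\}$;
- $\mathsf{St}_i+\mathsf C_1(p_x)+\mathsf C_2(p_y)$, where the machine does not halt from $(i,x,y)$.

Every equation preserves $W$ in both directions. The first two start, cancel or move a scan. The third appends an atom distinct from all the $p_i$, or turns the last atom into a completed scan. The fourth enters or leaves the initial configuration. The transition equations perform or undo a machine step, which preserves non-halting by determinism. The erasing equations never apply. As $W$ contains the left side of (2) but not the right, the claim follows.

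*The judgement.* Take $B=\{a,b,d,c\}$ with $c$ quantified. For each kind of token use an unknown, standing for that token with arguments $()$, $(a)$ or $(a,b)$. Add fixed-point hypotheses saying that the other atoms of $\{a,b,d\}$ are fresh for it. Tokens over $\{a,b,d\}$ can then be written as suspensions. The equations above form finitely many orbits, each with a representative over $\{a,b,d\}$. Add these representatives as hypotheses, and take (2) as the conclusion.

A small valuation satisfying the hypotheses determines an equivariant map from tokens to the algebra. By equivariance, all the equations hold there. So the judgement is valid if the machine halts.

Otherwise, add a token for each atom, occurring in no equation, and take finite multisets modulo the congruence. Interpret atoms by these new tokens and $+$ by multiset sum. Let abstraction and all other symbols give the class of the empty multiset. This is a countermodel. ∎

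## D Proofs of Section 6

If $\Gamma$ has no model, $(\emptyset,\mathrm{Id})$ is a most general solution. Assume that it has one. Let $B$ be the set of atoms of $\Gamma$ and $Pr$, with one atom added if this set is empty. Let $Q$ be the core built from $B$ and the subterms of $\Gamma$.

For every model of $\Gamma$, soundness gives an equivariant map $h([\pi,w])=\pi\cdot[\![w]\!]$ from $Q$ to that model. It preserves atoms and the partial operations.

### D.1 Free models

Let $\Psi$ be a context over a finite set $\mathcal Y$ of unknowns and a finite set $B'\supseteq B$ of atoms. For $Y\in\mathcal Y$, let $H_Y$ be generated by the $\pi$ with $\pi\cdot Y\approx Y$ in $\Psi$, together with $\mathrm{Fix}(B'\setminus\{b:b\#Y\in\Psi\})$. Put

$$M_0=Q\ \sqcup\ \bigsqcup_{Y\in\mathcal Y}\mathrm{Perm}(\mathbb A)/H_Y.$$

Obtain $M_{i+1}$ from $M_i$ by adding a result wherever an operation on $M_i$ is still undefined. For $f$, this is a formal application, taken up to $K_f$. For abstraction, it is the Gabbay–Pitts abstraction $\langle a\rangle x$. This is consistent, since α-equivalent pairs $(a,x)$ lie in one orbit and the domains of the operations are equivariant.

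The union $M$ is a model of $\Gamma$, and the valuation $Y\mapsto H_Y$ satisfies $\Psi$. The *height* of an element is the least $i$ for which it lies in $M_i$. It is invariant under permutations. We use two properties.

- **(M1)** If the result of an operation lies in $Q$, it was already defined in $Q$, on arguments in $Q$. Otherwise it is a formal application or abstraction, of greater height than its arguments.
- **(M2)** An equation or freshness constraint over $B'$ and $\mathcal Y$ that holds in $M$ is entailed by $\Gamma\cup\Psi$.

Property (M1) holds by construction. For (M2), Lemma 1 lets us consider only valuations supported by $B'$. If such a valuation satisfies $\Gamma\cup\Psi$, then $H_Y$ fixes the value of $Y$. Hence $h$ extends equivariantly to $M_0$, and then to a homomorphism on $M$. The clause $h(\langle a\rangle x)=\mathrm{abs}(a,h(x))$ is well defined because $a\#\mathrm{abs}(a,h(x))$. An equivariant homomorphism preserves equations and freshness.

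### D.2 Proof of Theorem 6

Let $U$ be the set of subterms of $Pr$. Fix $B^+\supseteq B$ of size $|B|(|U|+1)$, and put $G=\mathrm{Perm}(B^+)$.

Given a solution $(\Psi,\tau)$, build $M$ with $B'$ and $\mathcal Y$ large enough to include $B^+$, $\Psi$ and the terms $u\tau$ for $u\in U$. Let $\nu(u)$ be the value of $u\tau$ in $M$.

Each $\nu(u)\in Q$ has a support of size at most $|B|$ inside $B'$. Some $\rho\in\mathrm{Perm}(B'\setminus B)$ therefore moves all these supports into $B^+$. Since $\rho$ fixes $B$, we have $u(\rho\cdot\tau)=\rho\cdot(u\tau)$. Replace $\tau$ by $\rho\cdot\tau$. It remains a solution, and now $B^+$ supports every $\nu(u)\in Q$.

**Construction.** Partition $U$ according to the $G$-orbits of the values $\nu(u)$. Choose a representative $r$ in each class, compound if possible. For each $u$ in its class choose $\lambda_u\in G$ with $\nu(u)=\lambda_u\cdot\nu(r)$, taking $\lambda_r=\mathrm{id}$. Put $\theta(u)=\lambda_u\cdot\theta(r)$, where the term $\theta(r)$ is defined by recursion on height.

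- **(a)** If $\nu(r)=[\pi,w]\in Q$, put $\theta(r)=\pi\cdot w$. We take $\pi\in G$. This is possible because only its restriction to $\mathrm{supp}([\mathrm{id},w])\subseteq B$ matters, and that restriction maps into $B^+$.
- **(b)** If $\nu(r)\notin Q$ and $r$ is $f(r_1,\dots,r_k)$ or $[a]r_1$, put $\theta(r)=f(\theta(r_1),\dots,\theta(r_k))$ or $[a]\theta(r_1)$, respectively. By (M1), the recursion is well founded.
- **(c)** Otherwise let $\theta(r)$ be a new unknown $Z_r$. Put in $\Upsilon$ the constraints $\pi\cdot Z_r\approx Z_r$ for generators $\pi$ of the stabiliser of $\nu(r)$ in $G$. Also put in $b\#Z_r$ for each $b\in B^+$ fresh for $\nu(r)$.

Let $X\sigma=\theta(X)$ for the unknowns of $Pr$.

**The pair $(\Upsilon,\sigma)$ is a solution.** Fix a model of $\Gamma$ and a valuation satisfying $\Upsilon$. Write $x_u=[\![\theta(u)]\!]$. If $\nu(u)\in Q$, then $x_u=h(\nu(u))$. For compound $u$, let $y_u$ be its head operation applied to the values $x_{u_i}$ of its arguments. Thus $y_r=x_r$ in case (b).

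*Claim.* For $u,v\in U$, $\pi\in G$ and $b\in B^+$,

$$\pi\cdot\nu(u)=\nu(v)\ \Rightarrow\ \pi\cdot x_u=x_v,\qquad b\#\nu(u)\ \Rightarrow\ b\#x_u.$$

We first show that, if $u,v$ are compound and the claim holds for their arguments, then

$$\pi\cdot\nu(u)=\nu(v)\notin Q\ \Rightarrow\ \pi\cdot y_u=y_v.\tag{3}$$

By (M1), the heads agree. For a function symbol, $\pi\cdot\nu(u_i)=\nu(v_{\kappa(i)})$ for some $\kappa\in K_f$, and (3) follows.

For $u=[a]u_1$ and $v=[b]v_1$, put $a'=\pi(a)\in B^+$. If $a'=b$, the same argument applies. Otherwise $a'\#\nu(v_1)$ and $(a'\ b)\pi\cdot\nu(u_1)=\nu(v_1)$. The claim transfers both facts to $x_{u_1}$ and $x_{v_1}$. Hence

$$\pi\cdot y_u=\mathrm{abs}(a',(a'\ b)\cdot x_{v_1})=(a'\ b)\cdot\mathrm{abs}(b,x_{v_1})=y_v,$$

because $a'$ and $b$ are both fresh for $\mathrm{abs}(b,x_{v_1})$.

We now prove the claim by induction on height. Replacing $\pi$ by $\lambda_v^{-1}\pi\lambda_u$ and $b$ by $\lambda_u^{-1}(b)$, we may assume that $u=v$ is a representative. Case (a) follows from equivariance of $h$, and case (c) from $\Upsilon$. In case (b), the equality follows from (3). The freshness assertion follows by induction, since the support of a formal application is the union of those of its arguments, and $\mathrm{supp}(\langle a\rangle x)=\mathrm{supp}(x)\setminus\{a\}$.

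Next, $[\![u\sigma]\!]=x_u$ for all $u\in U$, by induction on $u$:

- For a suspension, use the claim.
- For an atom, or a compound term with $\nu(u)\in Q$, use (M1) and the fact that $h$ preserves the operations of $Q$.
- For any other compound term, the representative $r$ falls under (b). Then (3) gives $y_u=\lambda_u\cdot y_r=x_u$.

Each $s\approx t$ in $Pr$ has $\nu(s)=\nu(t)$, and hence $[\![s\sigma]\!]=x_s=x_t=[\![t\sigma]\!]$.

**Generality and finiteness.** Put $Z_r\delta=r\tau$. By induction on height, $\theta(u)\delta$ has value $\nu(u)$ in $M$. So $\Upsilon\delta$ and the equations $X\sigma\delta\approx X\tau$ hold in $M$. By (M2), the pair $(\Psi,\tau)$ is an instance of $(\Upsilon,\sigma)$.

The pair $(\Upsilon,\sigma)$ is determined by finitely many choices from $U$, $G$, $B^+$ and the subterms of $\Gamma$. These sets depend only on the input. Enumerate all choices for which the recursion is acyclic, and use Theorem 4 to keep those that give solutions. This proves item 1.

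**Complexity.** If a solution exists, replace every $Z_r$ above by $[a]a$. Its value has empty support and satisfies $\Upsilon$, so we obtain a ground solution.

This solution is described by an acyclic system of polynomial size, with one unknown $W_u$ for each $u\in U$, where $W_X=X$. Each $W_u$ has one defining equation, whose right side is $\lambda_u\cdot W_r$, a term $\pi\cdot w$, one operation applied to other such unknowns, or $[a]a$.

An acyclic system has exactly one solution in each algebra. It therefore describes a unifier exactly when, together with $\Gamma$, it entails $Pr$. Guess the system and certify these entailments by Theorem 4. This also works when $\Gamma$ has no model, so solvability is in NP.

For hardness, let $\Gamma$ be the truth table of a binary symbol $\mathrm{nand}$ on constants $0,1$, and let $t$ be a nand-formula. A satisfying assignment solves $t\approx1$. Conversely, evaluate a ground solution in the algebra $\{0,1,\bot\}\sqcup\mathbb A$, where abstraction and all applications outside the table give $\bot$. Since $t$ evaluates to $1$, all its unknowns have Boolean values, and these satisfy $t$. ∎

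## E Proof of Remark 1

Add a free binary symbol $\mathrm{conc}$. Let $\varphi'$ be the conjunction of $\varphi^0$ with the equations $\mathrm{conc}([a]u,a)\approx u$, one for each abstraction in $\varphi$, prefixed by $\text{И}\vec c$. We show that $\varphi$ is satisfiable with injective abstraction exactly when $\varphi'$ is satisfiable.

In an algebra with injective abstraction, define $\mathrm{conc}(\mathrm{abs}(a,x),\mathrm{atom}(a))=x$, and let $\mathrm{conc}$ return its first argument elsewhere. This is well defined and equivariant, which gives one direction.

Conversely, take a small valuation satisfying $\varphi'$. Let $\Gamma$ consist of the equations of $\varphi'$ that it makes true, and form the core $Q$ on all subterms of $\varphi'$. By Theorem 1, each equation of $\varphi'$ has the same truth value in $Q$. Whenever $\mathrm{abs}(a,x)$ is defined in $Q$, we have $\mathrm{conc}(\mathrm{abs}(a,x),\mathrm{atom}(a))=x$. So this partial operation is injective in $x$.

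Complete $Q$ as in Appendix D.1, with $\mathcal Y$ empty. The new abstractions lie outside $Q$ and are injective in their second argument. The result is a model of $\varphi$ with injective abstraction.

For judgements, this translation only adds hypotheses. Both upper bounds therefore carry over. The formulas in our two lower bounds contain no abstractions, so those bounds carry over as well. ∎
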